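# Projection complexity of implicit zeroth-order methods for stochastic MPECs that are convex only on the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit zeroth-order methods for stochastic mathematical programs with equilibrium constraints (SMPECs) access the upper-level feasible set $\mathcal X\subseteq\mathbb R^n$ through projections and the implicit objective through its values. Cui, Shanbhag, and Yousefian state a bound of $\mathcal O(n^2\epsilon^{-2})$ upper-level projections when this objective is Lipschitz near $\mathcal X$ and convex on $\mathcal X$. We ask how far the count can be reduced under these hypotheses. It becomes independent of $n$ if one is given subgradients, an interior ball, or convexity on a known neighborhood of $\mathcal X$. We show that without such additions it must grow polynomially in $n$, although it need not grow linearly. The bounds below take the Lipschitz constant and the diameter to be of order one.

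**(I). Lower bounds.** Any randomized method that makes at most $e^{n/20}$ evaluations needs $\Omega((n/\ln n)^{1/3})$ projections to reach accuracy $1/6$. Deterministic methods need $n$ projections.

**(II). Upper bounds.** A randomized scheme finds an $\epsilon$-solution with constant probability using $\mathcal O(\sqrt{n\ln(n/\epsilon)}+\epsilon^{-2})$ projections and $\mathcal O(n\epsilon^{-2})$ samples. It uses exact projections and evaluations accurate to polynomially many bits.

**(III). Interior points.** Suppose $\mathcal X$ contains an unknown ball of radius $n^{-c}$, where $c\ge4$ is fixed. Then the randomized projection complexity of finding an interior point lies between $\Omega((n\ln n)^{1/3})$ and $\mathcal O((n\ln n)^{1/2})$.

The gap between the exponents $1/3$ and $1/2$ remains open.

## 1 Introduction

This paper studies the number of projections needed to solve the implicit program

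$$
\min_{x\in\mathcal X}\ h(x)\triangleq\mathbb E[\tilde f(x,y(x,\omega),\omega)],\qquad y(x,\omega)\in\mathrm{SOL}(\mathcal Y,G(x,\bullet,\omega)).\tag{SMPEC}
$$

Here $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y$ are compact convex sets, $G(x,\bullet,\omega)$ is strongly monotone, and SOL denotes the solution set of a variational inequality. This is the two-stage model. In the single-stage model, the lower-level map is replaced by its expectation. Cui, Shanbhag, and Yousefian [7] developed smoothing-based zeroth-order schemes for both models. The first cost that they report is the number of projections onto $\mathcal X$.

Their convex regime involves two different sets. The implicit function is assumed to be Lipschitz on a neighborhood $\mathcal X+\eta_0\mathbb B$, but convex only on $\mathcal X$ [7, Assumptions 1 and 2]. This distinction is natural for MPECs, because a follower's active set can change at the boundary of the leader's feasible set. For example, let $\mathcal X=\mathcal Y=[0,1]$, $G(x,y)=y-x$, and $\tilde f(x,y)=-y$. Then $h$ is linear on $\mathcal X$ and is not convex on any neighborhood of $\mathcal X$.

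### 1.1 Problems of interest

We consider two tasks. In both, one feasible point is given, and $\mathcal X$ is otherwise accessed through exact Euclidean projections.

(i) **Implicitly convex SMPECs.** Find an $\epsilon$-solution of (SMPEC) from evaluations of its data, when $h$ is convex on $\mathcal X$.

(ii) **Interior points.** Find an interior point of $\mathcal X$, given that $\mathcal X$ contains some ball of radius $r$.

The tasks are related. Values of $h$ around an interior point determine a subgradient there. Values around a boundary point may come almost entirely from infeasible points, where $h$ need not be convex.

### 1.2 Gaps and contributions

Existing results leave the cost of task (i) undetermined for three reasons.

(a) *Dimension-free bounds use more information.* The projected subgradient method takes $\mathcal O(\epsilon^{-2})$ projections, but it is handed valid subgradients at boundary points. Thekumparampil et al. [17] and Asi et al. [3] reduce the count to $\mathcal O(\epsilon^{-1})$ when the objective is convex on a larger set. Zeroth-order methods either assume convexity beyond $\mathcal X$ or move their queries toward a known interior ball [1, 12, 16].

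(b) *Smoothing across the boundary can fail.* The convex analysis in [7] uses convexity of the smoothed function. This follows from convexity of $h$ on $\mathcal X+\eta_0\mathbb B$, but not from convexity on $\mathcal X$. Proposition 1 shows that the stated bound can fail under the weaker hypothesis. A standard remedy is to compute the affine hull of $\mathcal X$ first, as in [11], which takes order $n$ projections. Later SMPEC schemes with better dependence on $n$ [10] address stationarity.

(c) *Known lower bounds concern other difficulties.* A projection lower bound for deterministic methods in smooth nonconvex optimization appears in [19], and linear minimization oracles are treated in [18]. We know of no earlier lower bound on randomized projections for convex problems that grows with $n$ at fixed accuracy. We also know of no earlier bound for task (i) that is sublinear in $n$.

**Table 1.** Upper-level projections, with the Lipschitz constant and diameter of order one.

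| Hypothesis | Methods | Lower bound | Upper bound |
|---|---|---|---|
| Convex beyond $\mathcal X$ | Exact unaccelerated scheme of [7] | – | $n^2\epsilon^{-2}$ |
| Convex beyond $\mathcal X$ | Subgradient-based [17] | – | $\epsilon^{-1}$ |
| Convex on $\mathcal X$ | Deterministic (Prop. 2) | $n$ | $n+\epsilon^{-2}$ |
| Convex on $\mathcal X$ | Randomized (Thms. 1, 3) | $\big(n\ln^2(1/\epsilon)/\ln n\big)^{1/3}$ | $\sqrt{n\ln(n/\epsilon)}+\epsilon^{-2}$ |

The third row concerns deterministic MPECs and places no limit on evaluations. The last lower bound assumes $e^{-n/(100\ln n)}\le\epsilon\le1/6$ and at most $e^{n/20}$ evaluations.

**Contributions.**

**(1) Lower bounds.** In Section 3 we build a random cone with a long chain of faces, each of which masks the later ones from the projection oracle. This gives the lower bounds for both tasks (Theorem 1 and Corollary 1). The hard MPECs are deterministic and have one follower, so they belong to both the single-stage and two-stage classes.

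**(2) Upper bounds.** In Section 4.1 we analyze a random walk with rapidly shrinking steps. After roughly $\sqrt n$ projections, it reaches a point from which one can move in a direction nearly opposite to that of the unknown solution (Theorem 2). This solves task (ii). Section 4.2 uses that point to solve task (i) on any compact convex set (Theorem 3). The resulting sample count has the optimal order for methods that evaluate each scenario at two points [9].

Several ingredients are borrowed. Revealing one random block per query goes back to Nemirovski [15], and masking structures appear in [6, 18]. Hiding descent in a narrow cone is a device used by Kornowski and Shamir [13]. Our walk passes through a chain of faces, somewhat like facial reduction [5] run in reverse. Its potential is a version of the statistical dimension [2].

**Notation.** We write $\mathbb B$ and $\mathbb S$ for the Euclidean unit ball and sphere, $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$, and $\mathcal C^\circ$ for the polar of a cone $\mathcal C$. We set $t_+\triangleq\max\{t,0\}$ and $h^*\triangleq\min_{\mathcal X}h$. Throughout, $n\ge3$.

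## 2 Preliminaries

We state the model in Section 2.1, collect tools in Section 2.2, and record two elementary results in Section 2.3.

### 2.1 Problem definition

Let $\phi(x,\omega)\triangleq\tilde f(x,y(x,\omega),\omega)$, with $y(x)$ in place of $y(x,\omega)$ in the single-stage model.

**Assumption 1 (Properties of $h$ and $\mathcal X$).**

(a) $\mathcal X$ is compact and convex, with diameter at most $D$. A point $x_0\in\mathcal X$ is given.

(b) For some $\eta_0>0$, each $\phi(\bullet,\omega)$ is $L_0(\omega)$-Lipschitz on $\mathcal X+\eta_0\mathbb B$, and $\mathbb E[L_0(\omega)^2]\le L_0^2$.

(c) The function $h=\mathbb E[\phi(\bullet,\omega)]$ is convex on $\mathcal X$.

A *method* knows $n,D,L_0,\eta_0,x_0$, and $\mathcal Y$. It may draw scenarios and make two kinds of queries adaptively. A *projection* returns $\Pi_{\mathcal X}(z)$ for any chosen $z\in\mathbb R^n$. An *evaluation* returns $\tilde f$, $G$, or the lower-level solution at chosen arguments, which need not be feasible. All other computation is free.

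### 2.2 Properties of projections and spherical smoothing

**Lemma 1 (Properties of projections).** Let $\mathcal K$ be nonempty, closed, and convex, and let $\Pi=\Pi_{\mathcal K}$.

(i) $\|\Pi z-\Pi z'\|^2\le\langle\Pi z-\Pi z',z-z'\rangle$. The same holds with $I-\Pi$ in place of $\Pi$.

(ii) If $x+\mu d\in\mathcal K$ with $\mu>0$, then $\langle z-\Pi z,d\rangle\le\|z-x\|^2/(4\mu)$ for all $z$.

(iii) If $\mathcal K$ is a cone, then $p=\Pi z$ if and only if $p\in\mathcal K$, $z-p\in\mathcal K^\circ$, and $\langle z-p,p\rangle=0$. In this case $\Pi_{\mathcal K\cap\mathbb B}(z)=p/\max\{1,\|p\|\}$.

*Proof.* Part (i) and the first claim of (iii) are standard. For (ii), put $\ell=z-\Pi z$. The variational inequality for the projection gives

$$\mu\langle\ell,d\rangle\le\langle\ell,\Pi z-x\rangle\le\tfrac14\|\ell+\Pi z-x\|^2.$$

For the last claim, let $p'=\Pi_{\mathbb B}(p)$ and $x\in\mathcal K\cap\mathbb B$. Then $\langle z-p',x-p'\rangle=\langle z-p,x\rangle+\langle p-p',x-p'\rangle\le0$. ∎

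Let $h_\eta(x)\triangleq\mathbb E[h(x+\eta u)]$, where $u$ is uniform on $\mathbb B$. Following [16], define

$$g_\eta(x,v,\omega)\triangleq\frac n{2\eta}\big(\phi(x+\eta v,\omega)-\phi(x-\eta v,\omega)\big)v .$$

**Lemma 2 (Properties of spherical smoothing).** Let Assumption 1(a,b) hold and let $0<\eta<\eta_0$. The following hold at points within distance less than $\eta_0-\eta$ of $\mathcal X$.

(i) $|h_\eta-h|\le L_0\eta$, $\|\nabla h_\eta\|\le L_0$, and $\nabla h_\eta$ is $(nL_0/\eta)$-Lipschitz.

(ii) If $v$ is uniform on $\mathbb S$ and independent of $\omega$, then $\mathbb E[g_\eta]=\nabla h_\eta$ and $\mathbb E\|g_\eta\|^2\le2nL_0^2$.

*Proof.* Part (i) and unbiasedness follow from [7, Lemma 1(i)–(iv)], which do not use convexity. The function $v\mapsto(\phi(x+\eta v,\omega)-\phi(x-\eta v,\omega))/(2\eta)$ is odd and $L_0(\omega)$-Lipschitz. By the Poincaré inequality on $\mathbb S$, its second moment is at most $L_0(\omega)^2/(n-1)$. Finally, $n^2/(n-1)\le2n$. ∎

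We use the following standard estimates [4, 14]. If $w$ is uniform on the unit sphere of $\mathbb R^d$ and $x\in\mathbb R^d$ is fixed, then

$$\mathbb P\big(\langle w,x\rangle>\tfrac12\|x\|\big)\le e^{-d/8}.\tag{1}$$

If $g$ is standard Gaussian in $\mathbb R^d$ and $\varphi$ is $1$-Lipschitz, then

$$\mathbb P\big(|\varphi(g)-\mathbb E\varphi(g)|>\theta\big)\le2e^{-\theta^2/2},\qquad\sqrt{d-1}\le\mathbb E\|g\|\le\sqrt d.\tag{2}$$

### 2.3 Direct smoothing and deterministic methods

Given a Lipschitz function $\psi$ with $0\le\psi(x)\le\|x\|$, consider the deterministic MPEC with

$$\mathcal Y=[0,2],\qquad G(x,y)=y-\psi(x),\qquad\tilde f(x,y)=-y.\tag{3}$$

Its lower-level map is $1$-strongly monotone and $1$-Lipschitz in $y$, and $h=-\psi$ on $2\mathbb B$. An evaluation at $x$ reveals no more than $\psi(x)$. All our hard instances have this form, with $\mathcal X\subseteq\mathbb B$, $x_0=0$, and $\eta_0=1$.

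**Proposition 1 (Failure of direct smoothing).** There is an instance satisfying Assumption 1, with $L_0=3/2$ and $D=2$, on which the exact unaccelerated convex schemes of [7] have expected suboptimality at least $1/4$ after any $K\le\frac12e^{n/8}$ iterations.

*Proof.* Fix $w\in\mathbb S$. Take $\psi(x)=(\langle w,x\rangle-\frac12\|x\|)_+$ and $\mathcal X=\{x\in\mathbb B:\langle w,x\rangle\ge\frac12\|x\|\}$. Then $h$ is convex on $\mathcal X$ and $h^*=-1/2$.

At the origin, these schemes step along a multiple of $(h(\eta v)-h(0))v$, with $v$ uniform on $\mathbb S$. By (1), this vector vanishes except with probability $e^{-n/8}$. Hence all iterates equal $0$ with probability at least $1/2$. ∎

Thus Corollaries 1 and 3 of [7] need a stronger hypothesis than the one stated, such as convexity on $\mathcal X+\eta_0\mathbb B$.

**Proposition 2 (Deterministic complexity).** Consider deterministic MPECs satisfying Assumption 1 with $L_0=D=1$, and let $0<\epsilon<1$. Allow any finite number of evaluations. A deterministic method needs at least $n$ projections to return a feasible $\epsilon$-solution, and $2n+\mathcal O(\epsilon^{-2})$ projections suffice.

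*Proof.* For the lower bound, take $\psi(x)=\|x\|$ and answer every projection by $0$. Suppose the method returns $\hat x$ after fewer than $n$ projections. Choose $w\in\mathbb S$ orthogonal to all projection queries, with $\langle w,\hat x\rangle\le0$. The answers are correct for the segment $\mathcal X=[0,w]$. For this set, $\hat x$ is either infeasible or has suboptimality $1$.

For the upper bound, we adapt [11]. Start with $V=W=\{0\}$. Repeatedly choose a unit vector $e\perp V+W$ and project $x_0\pm e$.

- If some answer $p$ differs from $x_0$, then $\langle e,p-x_0\rangle\ne0$, and we enlarge the subspace $V$ by $p-x_0$.
- Otherwise $e\perp\mathcal X-x_0$, and we enlarge the subspace $W$ by $e$.

After $n$ rounds, $x_0+V$ is the affine hull of $\mathcal X$. The points found span a simplex, so we know a relative ball $c+r(\mathbb B\cap V)\subseteq\mathcal X$.

Let $u$ be uniform on this ball and let $\beta=\epsilon/4$. The function $x\mapsto\mathbb E[h((1-\beta)x+\beta u)]$ is convex on $\mathcal X$ and within $\beta$ of $h$. Its gradient along $V$ is a surface integral of values of $h$, so quadrature computes it to any accuracy. The projected subgradient method now applies. ∎

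## 3 Lower bounds for randomized methods

The segment in Proposition 2 is quickly discovered by random projections. A hard set for randomized methods must therefore offer many other feasible directions that absorb random queries. We construct such a set in Section 3.1 and derive the bounds in Section 3.2.

### 3.1 A family of hard instances

**Definition 1 (Parameters of the construction).** Let $\nu\triangleq n/(100\ln n)$ and $0<\Lambda\le\nu$. Set

$$\kappa\triangleq(\nu/\Lambda)^{1/3},\qquad J\triangleq\big\lfloor\tfrac12\nu^{1/3}\Lambda^{2/3}\big\rfloor=\lfloor\Lambda\kappa/2\rfloor,\qquad\theta\triangleq\sqrt{6\ln n},\qquad k\triangleq\lceil16\theta^2\kappa^2\rceil+1.$$

Let $\chi$ be the expected norm of a standard Gaussian vector in $\mathbb R^k$, and put

$$q\triangleq\frac{\chi-2\theta}{\chi+2\theta},\qquad r_j\triangleq(1-q)q^{j-1}.$$

We assume $J\ge1$. Note that $\kappa\ge1$ and $J\le n/200$. By (2), $\chi\ge4\theta\kappa$, so $\ln(1/q)\le4\theta/(\chi-2\theta)\le2/\kappa$. Also $k+1\le100\kappa^2\ln n$. Consequently,

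$$J(k+1)\le n/2,\qquad q^J\ge e^{-\Lambda}.\tag{4}$$

Use a uniformly random orthonormal basis to decompose

$$\mathbb R^n=(\mathbb Ra_1\oplus E_1)\oplus\cdots\oplus(\mathbb Ra_J\oplus E_J)\oplus S,\qquad S=\mathbb Rw\oplus E_{J+1}.$$

Here $a_1,\dots,a_J,w$ are unit vectors and $\dim E_j=k$ for $j\le J$. We call $(a_j,E_j)$ *block $j$*. By (4), $\dim S\ge n/2$.

Let $m_0=0$ and $m_j=m_{j-1}+2r_ja_j$. Define the discs

$$
\begin{aligned}
\Gamma_j&\triangleq m_{j-1}+r_j\big(a_j+(\mathbb B\cap E_j)\big),\qquad1\le j\le J,\\
\Gamma_{J+1}&\triangleq m_J+q^J\big(w+n^{-1/2}(\mathbb B\cap E_{J+1})\big).
\end{aligned}
$$

Let $\mathcal C_j\triangleq\{\sum_{i\le j}\mu_ig_i:\mu_i\ge0,\ g_i\in\Gamma_i\}$. This cone is closed, being the image of a product of second-order cones under an injective linear map. The hard instance is (3) with

$$\mathcal X\triangleq\mathcal C_{J+1}\cap\mathbb B,\qquad\psi(x)\triangleq\big(\langle w,x\rangle-\tfrac12\|\Pi_Sx\|\big)_+.\tag{5}$$

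**Lemma 3 (Properties of the instance).**

(a) Assumption 1 holds with $L_0=3/2$ and $D=2$, and $h^*\le-e^{-\Lambda}/4$.

(b) Every interior point $x$ of $\mathcal X$ has $\psi(x)>0$.

(c) $\mathcal X$ contains a ball of radius $e^{-\Lambda}n^{-3}$.

*Proof.* **(a)** Clearly $\psi$ is $3/2$-Lipschitz. For $x\in\mathcal C_{J+1}$, we have $\Pi_Sx=\mu_{J+1}q^J(w+e)$ with $e\perp w$ and $\|e\|<1$. Hence

$$\langle w,x\rangle-\tfrac12\|\Pi_Sx\|=\mu_{J+1}q^J\big(1-\tfrac12\|w+e\|\big)\ge0.\tag{6}$$

Thus $h(x)=\frac12\|\Pi_Sx\|-\langle w,x\rangle$ on $\mathcal X$, and this function is convex. Since $\|m_J\|\le2(1-q^J)$, the point $\frac12(m_J+q^Jw)$ is feasible. Its value is $-q^J/4$.

**(b)** The linear function $\langle w,\bullet\rangle$ is nonnegative on $\mathcal X$, so it is positive in the interior. There $\mu_{J+1}>0$, and (6) is strict.

**(c)** Let $c_1,\dots,c_{J+1}$ be the centers of the discs. Every $x\in\mathbb R^n$ has a unique expansion $x=\sum_i(\mu_ic_i+e_i)$ with $e_i\in E_i$. With $M_j\triangleq\sum_{i\ge j}\mu_i$, we have

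$$\langle x,w\rangle=q^JM_{J+1},\qquad\langle x,a_j\rangle=r_j(M_j+M_{j+1}).$$

Let $c=\sum_ic_i$ and suppose $\|x-c\|\le r_{J+1}/n$. Since $r_{J+1}\le\min\{r_j,q^J\}$, backward substitution shows that each $M_j$ differs from its value at $c$ by at most $(J+1)/n$. Hence every $\mu_i\ge1/2$.

Also $\|e_i\|\le r_{J+1}/n$, which is at most half the radius of $\Gamma_i$. Therefore $x\in\mathcal C_{J+1}$. Moreover $\|x\|\le2(J+1)+1\le n$. After scaling by $1/n$, we obtain a ball of radius $r_{J+1}/n^2$ in $\mathcal X$.

Finally, $\chi\le\sqrt n$ gives $1-q=4\theta/(\chi+2\theta)\ge1/n$. So $r_{J+1}\ge e^{-\Lambda}/n$. ∎

For $1\le j\le J$, call $z\in\mathbb R^n$ *$j$-typical* if there is $\sigma\ge0$ such that

$$
\begin{aligned}
&|\langle z,a_i\rangle|\le\theta\sigma,&&\big|\|\Pi_{E_i}z\|-\chi\sigma\big|\le\theta\sigma\qquad(j\le i\le J),\\
&|\langle z,w\rangle|\le\theta\sigma,&&\|\Pi_{E_{J+1}}z\|\le(\sqrt n+\theta)\sigma.
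\end{aligned}
$$

Nothing is required of the components of $z$ in blocks $1,\dots,j-1$. The next lemma shows that block $j$ masks the later blocks, whatever those components are.

**Lemma 4 (Masking).** If $z$ is $j$-typical, then $\Pi_{\mathcal X}(z)=\Pi_{\mathcal C_j\cap\mathbb B}(z)$.

*Proof.* Let $p=\Pi_{\mathcal C_j}(z)$ and $\ell=z-p$, so that $\ell\in\mathcal C_j^\circ$. By Lemma 1(iii), it suffices to show that $\langle\ell,\bullet\rangle\le0$ on $\Gamma_i$ for every $i>j$. Along the way, we prove by induction that

$$\langle\ell,m_i\rangle\le-r_{i+1}(\chi+2\theta)\sigma,\qquad j\le i\le J.\tag{7}$$

Among $\Gamma_1,\dots,\Gamma_j$, only $\Gamma_j$ has components in block $j$. Thus $\|\Pi_{E_j}p\|\le\langle p,a_j\rangle$, and

$$\|\Pi_{E_j}\ell\|\ge\|\Pi_{E_j}z\|-\langle z,a_j\rangle+\langle\ell,a_j\rangle\ge(\chi-2\theta)\sigma+\langle\ell,a_j\rangle.$$

Maximizing $\langle\ell,\bullet\rangle$ over $\Gamma_j$ gives

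$$0\ge\langle\ell,m_{j-1}\rangle+r_j\langle\ell,a_j\rangle+r_j\|\Pi_{E_j}\ell\|\ge\langle\ell,m_j\rangle+r_j(\chi-2\theta)\sigma.$$

This is (7) for $i=j$, because $r_j(\chi-2\theta)=r_{j+1}(\chi+2\theta)$.

Now let $j<i\le J$ and assume (7) for $i-1$. The vectors $\ell$ and $z$ agree on block $i$. Therefore

$$\max_{g\in\Gamma_i}\langle\ell,g\rangle\le\langle\ell,m_{i-1}\rangle+r_i(\chi+2\theta)\sigma\le0.$$

In addition,

$$\langle\ell,m_i\rangle\le\langle\ell,m_{i-1}\rangle+2r_i\theta\sigma\le-r_i\chi\sigma,$$

which implies (7) for $i$.

Finally, $r_{J+1}(\chi+2\theta)=4\theta q^J$, and $\ell$ agrees with $z$ on $S$. Hence

$$\max_{g\in\Gamma_{J+1}}\langle\ell,g\rangle\le q^J\sigma\big(-4\theta+\theta+1+\theta/\sqrt n\big)\le0.\qquad∎$$

### 3.2 Complexity statements

**Lemma 5 (One block per projection).** Run any randomized method on the random instance (5). Suppose it makes at most $J$ projections and $Q$ evaluations, and returns $\hat x\in\mathbb R^n$. Then

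$$\mathbb P(\psi(\hat x)>0)\le\frac1n+(Q+1)e^{-n/16}.$$

*Proof.* Fix the method's random seed, and enforce its budgets on every sequence of answers. Define a reference run as follows. Answer the $j$th projection query $z_j$ by $\Pi_{\mathcal C_j\cap\mathbb B}(z_j)$, and answer every evaluation as if $\psi\equiv0$.

In this run, $z_j$ is a function of blocks $1,\dots,j-1$. Conditional on these blocks, the remaining basis vectors form a uniformly random orthonormal basis of their orthogonal complement. The coordinates of $z_j$ in that basis are therefore either zero or have the direction of a standard Gaussian vector.

Typicality is invariant under scaling these coordinates. By (2), a standard Gaussian vector violates each of the at most $2(J+1)$ conditions, taken with $\sigma=1$, with probability at most $2n^{-3}$. Thus every $z_j$ is $j$-typical, except with probability at most $4J(J+1)n^{-3}\le1/n$.

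The evaluation points and the output of the reference run are functions of blocks $1,\dots,J$. Conditional on these blocks, $w$ is uniform on the unit sphere of $S$. By (1), $\psi$ vanishes at all these points, except with probability at most $(Q+1)e^{-n/16}$.

Outside the two exceptional events, Lemma 4 shows that every answer in the reference run is correct. The true run then coincides with it. ∎

**Theorem 1 (Lower bound on upper-level projections).** Let $0<\epsilon<1/5$, and define

$$\nu=\frac n{100\ln n},\qquad\Lambda=\min\Big\{\ln\frac1{5\epsilon},\ \nu\Big\},\qquad J=\big\lfloor\tfrac12\nu^{1/3}\Lambda^{2/3}\big\rfloor.$$

Suppose $J\ge1$. Consider any randomized method that makes at most $J$ projections and $Q$ evaluations. There is a deterministic MPEC satisfying Assumption 1, with $L_0=3/2$, $D=2$, and $\eta_0=1$, on which its output satisfies

$$\mathbb P\big(h(\hat x)-h^*\le\epsilon\big)\le\frac1n+(Q+1)e^{-n/16}.$$

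*Proof.* By Lemma 3(a), $h^*\le-5\epsilon/4$ on every instance (5). Hence $h(\hat x)-h^*\le\epsilon$ forces $\psi(\hat x)>0$. Lemma 5 bounds the probability of this event on average over the basis, so the bound holds for some fixed basis. ∎

**Corollary 1 (Lower bound for interior points).** Let $0<r\le n^{-4}$. Consider compact convex sets $\mathcal X\subseteq\mathbb B$ that contain the origin and some ball of radius $r$. For all sufficiently large $n$, any method that finds an interior point of every such set with probability at least $1/2$ needs

$$\Omega\Big(\min\Big\{\Big(\frac{n\ln^2(1/r)}{\ln n}\Big)^{1/3},\ \frac n{\ln n}\Big\}\Big)$$

projections.

*Proof.* Take $\Lambda=\min\{\ln(1/(rn^3)),\nu\}$, and note that $\ln(1/(rn^3))\ge\frac14\ln(1/r)$. Apply Lemma 3(b,c) and Lemma 5 with $Q=0$. ∎

**Remark 1 (Other oracles).**

(i) Theorem 1 persists if each evaluation also returns an unspecified element of the Clarke generalized gradient of $h$. Every zero of $\psi$ maximizes $h$, so the oracle may return $0$ there.

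(ii) Convexity on a neighborhood does not help when that neighborhood is below the evaluation error. For $0<\rho\le1$, the function $-\max\{\langle w,x\rangle-\frac12\|\Pi_Sx\|,-\frac32\rho\}$ is convex on $\mathcal X+\rho\mathbb B$. It equals $-\psi$ on $\mathcal X$ and is within $\frac32\rho$ of $-\psi$ everywhere. The same projection bound therefore holds for such objectives when their values carry errors of size $\frac32\rho$.

## 4 A zeroth-order scheme with a sublinear number of projections

A subgradient method uses the subgradient inequality only along the direction toward a solution. It is enough, then, to be able to move both forward and backward along this one unknown direction. Section 4.1 finds an *anchor* point that permits this approximately. Section 4.2 builds the optimization scheme on it.

### 4.1 Finding an anchor

**Algorithm 1** (`ANCHOR`: random walk with shrinking steps)

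1. **Input:** $x_0\in\mathcal X$, $D$, and $\alpha\in(0,1)$.
2. Set $T:=\lceil8\sqrt{n(1+2\ln(1/\alpha))}\rceil$, $M:=100nT/\alpha$, $R:=2^{900n}M^2$, and $\lambda:=(2R^2)^{-T}$.
3. **For** $t=0,\dots,T-1$, draw an independent standard Gaussian vector $Z_t$ and set
$$\sigma_t:=\frac DR(2R^2)^{-t},\qquad x_{t+1}:=\tfrac12\big(x_t+\Pi_{\mathcal X}(x_t+\sigma_tZ_t)\big).$$
4. **Return** $x_T$.

For a polytope, the idea is that each step enlarges the smallest face containing the iterate. A step either adds many dimensions to that face or captures a noticeable part of any fixed feasible direction. The two effects balance after about $\sqrt n$ steps.

For general sets, we replace faces by difference quotients of the projection. The next lemma supplies a scale at which these quotients are nearly linear. It is a quantitative differentiation statement in the spirit of [8] and is proved in the Appendix.

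**Lemma 6 (A scale of approximate linearity).** Let $P:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz, let $Z,Z'$ be independent standard Gaussian vectors, and let $M\ge100n$. There is $s\in\{2^{-i}/M:1\le i\le900n\}$ such that

$$\mathbb E\|P(Z+sZ')+P(Z-sZ')-2P(Z)\|\le0.08\,s.$$

**Theorem 2 (Complexity statement for `ANCHOR`).** Let Assumption 1(a) hold and fix any $x^*\in\mathcal X$. Algorithm 1 uses $T=\mathcal O(\sqrt{n\ln(e/\alpha)})$ projections. With probability at least $1/2$, there is $d_0\in\mathbb R^n$ such that

$$\|d_0-(x_0-x^*)\|\le\alpha D,\qquad x_T+\lambda d_0\in\mathcal X.\tag{8}$$

*Proof.* For the analysis, continue the walk for one extra step.

**Step 1: Rescaled sets.** Let $\mathcal K_t\triangleq(\mathcal X-x_t)/\sigma_t$ and $p_t\triangleq\Pi_{\mathcal K_t}(Z_t)$. Then $0\in\mathcal K_t$ and $\mathcal K_{t+1}=2R^2(\mathcal K_t-p_t/2)$. If $b\in\mathcal K_t$, then both $(b+p_t)/2$ and $b/2$ belong to $\mathcal K_t$. Hence

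$$R^2\mathcal K_t\subseteq\mathcal K_{t+1},\qquad R^2(\mathcal K_t-p_t)\subseteq\mathcal K_{t+1}.\tag{9}$$

The sets $\mathcal H_t\triangleq\mathcal K_t/R$ are therefore increasing. They all contain $v\triangleq(x^*-x_0)/D$, and $\|v\|\le1$. Define

$$c_t\triangleq\Pi_{\mathcal H_t}(-v),\qquad u_t\triangleq v+c_t.$$

Thus $u_t$ is the point of least norm in $v+\mathcal H_t$, and $\|u_t\|,\|c_t\|\le1$. If $\|u_T\|\le\alpha$, then $d_0=Dc_T$ satisfies (8). It remains to show that $\mathbb P(\|u_T\|>\alpha)\le1/2$.

Since $u_t\in v+\mathcal H_{t+1}$, the optimality of $u_{t+1}$ gives

$$\|u_t-u_{t+1}\|^2\le\|u_t\|^2-\|u_{t+1}\|^2.\tag{10}$$

Optimality also gives $\langle u_i,b\rangle\ge\langle u_i,c_i\rangle\ge-1$ for every $b\in\mathcal H_i$. Combining this with (9), we obtain

$$\langle u_i,b\rangle\ge-1/R\qquad\text{for all }b\in\mathcal K_t-p_t\text{ and }i>t.\tag{11}$$

**Step 2: Directions supplied by the previous step.** Fix $1\le t\le T$. Conditional on $Z_0,\dots,Z_{t-2}$, let $s$ be the largest scale given by Lemma 6 for $P=\Pi_{\mathcal K_{t-1}}$. Note that $s\le1/M$ and $sR\ge M$. Define

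$$\xi_t^\pm\triangleq\frac{P(Z_{t-1}\pm sZ_t)-p_{t-1}}s.$$

Then $s\xi_t^\pm\in\mathcal K_{t-1}-p_{t-1}$, and

$$\mathbb E\big[\|\xi_t^++\xi_t^-\|\ \big|\ Z_0,\dots,Z_{t-2}\big]\le0.08.\tag{12}$$

We claim that

$$\sum_{t=1}^T\mathbb E\|p_t-\xi_t^+\|^2\le1.01\,n.\tag{13}$$

Let $\Phi_t\triangleq\mathbb E\langle p_t,Z_t\rangle$, which lies in $[0,n]$. Lemma 1(i) gives $\|p_t\|^2\le\langle p_t,Z_t\rangle$ and $\|\xi_t^+\|^2\le\langle\xi_t^+,Z_t\rangle$. Consequently,

$$\|p_t-\xi_t^+\|^2\le\langle p_t,Z_t\rangle-\langle\xi_t^+,Z_t\rangle+2\langle Z_t-p_t,\xi_t^+\rangle.$$

By (9), $sR^2\xi_t^+\in\mathcal K_t$. So Lemma 1(ii) bounds the last term by $\|Z_t\|^2/(2M)$.

For the middle term, write $\mathbb E'$ for expectation conditional on $Z_0,\dots,Z_{t-2}$. Put $Y=Z_{t-1}+sZ_t$ and $a=\sqrt{1+s^2}$. Then $\mathbb E'[Z_t\mid Y]=sY/a^2$, and

$$\mathbb E'\langle\xi_t^+,Z_t\rangle=\frac{\mathbb E'\langle P(Y),Y\rangle}{a^2}=\frac{\mathbb E'\langle P(aZ_{t-1}),Z_{t-1}\rangle}a\ge\frac{\mathbb E'\langle p_{t-1},Z_{t-1}\rangle}a.$$

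The last inequality uses the monotonicity of $P$. Since $1/a\ge1-1/(2M)$, we get $\mathbb E\langle\xi_t^+,Z_t\rangle\ge\Phi_{t-1}-n/(2M)$. Therefore

$$\mathbb E\|p_t-\xi_t^+\|^2\le\Phi_t-\Phi_{t-1}+n/M.$$

Summing over $t$ proves (13).

**Step 3: Progress in one step.** We use the identity

$$
\begin{aligned}
\langle u_t,Z_t\rangle={}&\langle u_t-u_{t+1},p_t-\xi_t^+\rangle+\langle u_t,\xi_t^++\xi_t^-\rangle+\langle u_t,Z_t-p_t\rangle\\
&+\langle u_{t+1},p_t\rangle-\langle u_{t+1},\xi_t^+\rangle-\langle u_t,\xi_t^-\rangle.
\end{aligned}
$$

By (11), each of the last three terms, taken with its sign, is at most $1/M$. Moreover $u_t/2=(v+c_t)/2\in\mathcal H_t$, so $Ru_t/2\in\mathcal K_t$. Lemma 1(ii) then gives $\langle u_t,Z_t-p_t\rangle\le\|Z_t\|^2/(2R)$. It follows that

$$\langle u_t,Z_t\rangle_+\le\|u_t-u_{t+1}\|\,\|p_t-\xi_t^+\|+\|u_t\|\,\|\xi_t^++\xi_t^-\|+\frac{3+\|Z_t\|^2}M.\tag{14}$$

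We may take the positive part on the left because the right side is nonnegative.

**Step 4: Summation.** Let $I_t$ be the indicator of $\{\|u_t\|>\alpha\}$, and let $\Sigma\triangleq\sum_{t=1}^T\mathbb E[I_t]$. The sequence $I_t$ is nonincreasing. By (10),

$$\sum_{1\le t\le T:\ I_t=1}\frac{\|u_t-u_{t+1}\|^2}{\|u_t\|^2}\le1+2\ln\frac1\alpha.\tag{15}$$

Indeed, the final term is at most $1$. Each earlier term is at most $\ln(\|u_t\|^2/\|u_{t+1}\|^2)$, and these bounds telescope.

The vector $Z_t$ is independent of $u_t$. Hence, given $u_t\ne0$, the mean of $\langle u_t,Z_t\rangle_+/\|u_t\|$ is $1/\sqrt{2\pi}$. Also $I_t\le I_{t-1}$, and $I_{t-1}$ is determined by $Z_0,\dots,Z_{t-2}$. Thus (12) yields

$$\sum_{t=1}^T\mathbb E\big[I_t\|\xi_t^++\xi_t^-\|\big]\le0.08(\Sigma+1).$$

Divide (14) by $\|u_t\|$ on the event $\{I_t=1\}$, take expectations, and sum over $t$. Write $A=\sqrt{n(1+2\ln(1/\alpha))}$. The Cauchy–Schwarz inequality, (13), and (15) give

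$$\frac\Sigma{\sqrt{2\pi}}\le\sqrt{1.01}\,A+0.08(\Sigma+1)+\frac{T(3+n)}{\alpha M}.$$

The last term is at most $0.04$, so $\Sigma\le4A\le T/2$. Finally, $\mathbb E[I_T]\le\Sigma/T\le1/2$. ∎

**Corollary 2 (Upper bound for interior points).** Let Assumption 1(a) hold, and suppose $\mathcal X$ contains a ball of known radius $r$ and unknown center. Then $\mathcal O(\sqrt{n\ln(2D/r)})$ projections suffice to find an interior point with probability at least $1/2$.

*Proof.* Apply Theorem 2 with $\alpha=r/(2D)$, taking $x^*$ to be the center. Suppose (8) holds. For every $u\in\mathbb B$, both $x_T+\lambda d_0$ and $x_0+\lambda(x^*+ru-x_0)$ lie in $\mathcal X$. Their midpoint is

$$\tfrac12(x_0+x_T)+\tfrac\lambda2\big(ru+d_0+x^*-x_0\big).$$

Since $\|d_0+x^*-x_0\|\le r/2$, these midpoints cover the ball of radius $\lambda r/4$ around $\frac12(x_0+x_T)$. ∎

For $r=e^{-n}$, Corollaries 1 and 2 give $\Omega(n/\ln n)$ and $\mathcal O(n)$, which agree up to a logarithm.

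### 4.2 An anchored zeroth-order scheme

The scheme moves each iterate slightly toward the anchor, perturbs it, and projects it back onto $\mathcal X$. It then estimates a gradient at a much finer scale. We do not assume that $\mathcal X$ has an interior.

**Definition 2 (Parameters for Algorithm 2).** Given $0<\epsilon\le L_0D$ and $0<\delta\le1/2$, set

$$\beta\triangleq\frac\epsilon{22L_0D},\qquad\alpha\triangleq\frac{\beta^5}{3n^3},\qquad N\triangleq\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad K\triangleq\Big\lceil\frac{16L_0^2D^2}{\epsilon^2}\Big\rceil,\qquad\gamma\triangleq\frac D{2L_0\sqrt K}.$$

With $\lambda$ as in Algorithm 1, set

$$\mu\triangleq\frac{\beta\lambda}N,\qquad\rho\triangleq\min\Big\{\alpha\mu D,\frac{\eta_0}2\Big\},\qquad\eta\triangleq\frac{\beta^2\rho}n.$$

**Algorithm 2** (`AZO`: anchored zeroth-order method)

1. Run Algorithm 1 independently $N$ times from $x_0$. Let $x^{\rm a}$ be the average of the outputs.
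2. **For** $k=0,\dots,K-1$:
   - Set $\tilde x_k:=(1-2\beta)x_k+\beta x_0+\beta x^{\rm a}$.
   - Draw $\zeta_k$ uniformly from $\mathbb B$ and set $x'_k:=\Pi_{\mathcal X}(\tilde x_k+\rho\zeta_k)$.
   - Let $g_k$ be the average of $n$ independent copies of $g_\eta(x'_k,v,\omega)$.
   - Set $x_{k+1}:=\Pi_{\mathcal X}(x_k-\gamma g_k)$.
3. **Return** $\bar x:=\frac1K\sum_{k=0}^{K-1}x_k$.

Fix a minimizer $x^*$. Let $\mathcal A$ be the event that there is $d_0$ with

$$\|d_0-(x_0-x^*)\|\le\alpha D,\qquad x^{\rm a}+(\lambda/N)d_0\in\mathcal X.$$

This event occurs whenever one of the $N$ runs satisfies (8). Hence $\mathbb P(\mathcal A)\ge1-\delta$.

**Lemma 7 (Approximate subgradient inequality).** Let Assumption 1 hold, and fix an anchor for which $\mathcal A$ occurs. Given $x\in\mathcal X$, form $\tilde x$ and the random point $x'$ as in Algorithm 2. Then

$$\mathbb E\langle\nabla h_\eta(x'),x^*-x\rangle\le h^*-h(x)+10\beta L_0D.$$

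*Proof.* Let $d=x^*-x$ and $d^-=x-x_0+d_0$. Then $\|d+d^-\|\le\alpha D$. Since $\mu\le\beta\le1-2\beta$, we have $\tilde x+\mu d\in\mathcal X$ and

$$\tilde x+\mu d^-=(1-2\beta+\mu)x+(\beta-\mu)x_0+\beta\big(x^{\rm a}+(\lambda/N)d_0\big)\in\mathcal X.$$

We first show that the projection nearly commutes with translation along $d$. Let $\bar\tau=\beta\rho/(nD)$. For $0\le\tau\le\bar\tau$, put

$$z_\tau=\tilde x+\rho\zeta+\tau d,\qquad\ell_\tau=z_\tau-\Pi_{\mathcal X}(z_\tau).$$

Then $x'=\Pi_{\mathcal X}(z_0)$, $\|z_\tau-\tilde x\|\le2\rho$, and $\|\ell_0\|\le\rho$. Lemma 1(ii) gives

$$\langle\ell_\tau,d\rangle\le\rho^2/\mu\le\alpha D\rho,\qquad-\langle\ell_0,d\rangle\le\langle\ell_0,d^-\rangle+\alpha D\rho\le2\alpha D\rho.$$

Applying Lemma 1(i) to $I-\Pi_{\mathcal X}$, we obtain

$$\|\Pi_{\mathcal X}(z_\tau)-x'-\tau d\|^2=\|\ell_\tau-\ell_0\|^2\le3\bar\tau\alpha D\rho=(\beta\eta/n)^2.\tag{16}$$

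Let $\varphi(z)\triangleq\langle\nabla h_\eta(z),d\rangle$. By Lemma 2, $\varphi$ is bounded by $L_0D$ and is $(nL_0D/\eta)$-Lipschitz at the points under consideration.

The laws of $z_0$ and $z_\tau$ are uniform on balls of radius $\rho$ that share a ball of radius $\rho(1-\beta/(2n))$. Their total variation distance is thus at most $\beta/2$. Together with (16), this gives

$$\mathbb E\varphi(x')\le\mathbb E\varphi(\Pi_{\mathcal X}(z_\tau))+\beta L_0D\le\mathbb E\varphi(x'+\tau d)+2\beta L_0D.$$

Average over $\tau\in[0,\bar\tau]$. Using $|h_\eta-h|\le L_0\eta$ and $\eta/\bar\tau=\beta D$, we get

$$\mathbb E\varphi(x')\le\frac{\mathbb E[h(x'+\bar\tau d)-h(x')]}{\bar\tau}+4\beta L_0D.$$

The point $x'+\bar\tau d$ is within $\bar\tau\|x'-x\|$ of the feasible point $x'+\bar\tau(x^*-x')$. Lipschitz continuity and convexity on $\mathcal X$ therefore yield

$$\frac{h(x'+\bar\tau d)-h(x')}{\bar\tau}\le h^*-h(x')+L_0\|x'-x\|\le h^*-h(x)+2L_0\|x'-x\|.$$

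Finally, $\|x'-x\|\le2\beta D+\rho\le3\beta D$. ∎

**Theorem 3 (Rate and complexity statements for `AZO`).** Let Assumption 1 hold and choose the parameters by Definition 2. Suppose that, conditional on the anchor, each evaluation of $\phi$ has mean-square error at most $(\beta L_0\eta/n)^2$. Exact evaluations are a special case.

(a) With probability at least $1-\delta$ over the anchor, $\mathbb E[h(\bar x)\mid x^{\rm a}]-h^*\le\epsilon$. In particular, $\mathbb E[h(\bar x)]-h^*\le\epsilon+\delta L_0D$.

(b) The number of projections onto $\mathcal X$ is

$$NT+2K=\mathcal O\Big(\sqrt{n\ln\frac{nL_0D}\epsilon}\ \ln\frac1\delta+\frac{L_0^2D^2}{\epsilon^2}\Big).$$

(c) The numbers of upper-level samples and of lower-level solves are both $\mathcal O(nL_0^2D^2\epsilon^{-2})$.

*Proof.* **(a)** Condition on an anchor for which $\mathcal A$ occurs. With exact evaluations, Lemma 2 shows that $g_k$ has conditional mean $\nabla h_\eta(x'_k)$ and second moment at most $L_0^2+2L_0^2$.

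The evaluation errors change $g_k$ by a vector of root-mean-square norm at most $\beta L_0$. Hence $\mathbb E\|g_k\|^2\le4L_0^2$, and Lemma 7 gives

$$\mathbb E\langle g_k,x^*-x_k\rangle\le h^*-\mathbb E[h(x_k)]+11\beta L_0D.$$

By nonexpansiveness of the projection,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+2\gamma\langle g_k,x^*-x_k\rangle+\gamma^2\|g_k\|^2.$$

Summing over $k$ and using convexity on $\mathcal X$, we obtain

$$\mathbb E[h(\bar x)]-h^*\le\frac{D^2}{2\gamma K}+2\gamma L_0^2+11\beta L_0D=\frac{2L_0D}{\sqrt K}+\frac\epsilon2\le\epsilon.$$

If $\mathcal A$ fails, the output is still feasible and its suboptimality is at most $L_0D$.

**(b), (c)** The anchor costs $NT$ projections. Each iteration uses two projections, $n$ scenarios, and $2n$ lower-level solves. ∎

**Remark 2 (Precision).** Theorems 2 and 3 count calls to an exact projection oracle. The length $\lambda$ is exponentially small, with $\ln(1/\lambda)=\mathcal O(T(n+\ln(1/\alpha)))$. The evaluations must therefore be accurate to polynomially many bits. A linearly convergent lower-level solver can supply this in polynomially many steps in the two-stage model. In the single-stage model, the result is meant for the exact setting. We make no claim of reducing the number of lower-level iterations.

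## 5 Concluding remarks

When the implicit function is known to be convex only on the feasible set, a zeroth-order method must spend projections to reach points at which nearby values are informative. For methods that use subexponentially many evaluations, this cost is polynomial in the dimension even at fixed accuracy. It can, however, be paid once and added to the usual $\mathcal O(\epsilon^{-2})$ count. At fixed accuracy it is $\Theta(n)$ for deterministic methods. For randomized methods it lies between $n^{1/3}$ and $n^{1/2}$, up to logarithms.

We have not determined the exact randomized exponent. It is also open whether a sublinear count is possible when evaluations have only inverse-polynomial accuracy.

## 6 Appendix

**Proof of Lemma 6.** For real $s$, let $W_s\triangleq Z\cos s+Z'\sin s$. The law of $(W_a,W_{a+s})$ does not depend on $a$. For $s>0$, define

$$\mathcal E(s)\triangleq s^{-2}\,\mathbb E\|P(W_s)-P(W_0)\|^2.$$

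Since $\mathbb E\|W_s-W_0\|^2=2n(1-\cos s)\le ns^2$, we have $0\le\mathcal E(s)\le n$.

Apply the parallelogram identity to $P(W_s)-P(W_0)$ and $P(W_{-s})-P(W_0)$. This gives

$$s^{-2}\,\mathbb E\|P(W_s)+P(W_{-s})-2P(W_0)\|^2=4\big(\mathcal E(s)-\mathcal E(2s)\big).$$

Over the $900n$ scales $s=2^{-i}/M$, the right side telescopes to at most $4n$. At one of these scales, the left side is therefore at most $1/225$.

Finally,

$$\mathbb E\|W_{\pm s}-(Z\pm sZ')\|^2=n\big((\cos s-1)^2+(\sin s-s)^2\big)\le ns^4/4.$$

At the selected scale, we conclude that

$$s^{-1}\,\mathbb E\|P(Z+sZ')+P(Z-sZ')-2P(Z)\|\le\tfrac1{15}+s\sqrt n\le0.08.\qquad∎$$
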